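# Estimation of a function from noisy data: a short proof for a corrected stopping rule

Claude

*Autonomous unpublished manuscript*

## 1. Statistical problem

A signal $s$ is to be recovered from the process

$$dY(t)=s(t)\,dt+dX(t),\qquad -T\le t\le T,$$

where $X$ is a centred Gaussian process with stationary increments and unknown spectral density $f$. The data are the variables

$$\mathbf y[\varphi]=\int\varphi\,dY=\mathbf s[\varphi]+\mathbf x[\varphi]$$

for smooth $\varphi$ supported in $[-T,T]$. We normalize $f$ by

$$\mathbf E|\mathbf x[\varphi]|^2=\int|\widetilde\varphi(x)|^2f(x)\,dx,\qquad \widetilde\varphi(x)=\int\varphi(t)e^{ixt}dt .$$

Two models are treated together. In the *complex model* the noise is circularly symmetric. In the *real model* the signal and the noise are real, so $f$ is even and the frequency set of the signal is symmetric.

For a set of signals $\mathscr L_*$ put

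$$\|s\|_{\mathscr L}^2=\sup_x\int_x^{x+1}|s|^2dt,\qquad R(\widehat s,\mathscr L_*)=\sup_{s\in\mathscr L_*}\mathbf E\|\widehat s-s\|_{\mathscr L}^2 .$$

The minimax risk $R(T,\mathscr L_*)$ is the infimum of $R(\widehat s,\mathscr L_*)$ over estimators with values in $\mathscr L_*$. These estimators may depend on $f$.

Solev [1] takes for $\mathscr L_*$ an ellipsoid of exponential series with separated frequencies, and assumes that $f$ satisfies the Muckenhoupt condition. He sums the empirical series until it leaves the ellipsoid. His theorem says that this estimator, which does not use $f$, is minimax up to a constant factor for large $T$.

**Read literally, that theorem is false.** The rule needs two corrections:

- The stopping level must exceed the constant $C$ of the ellipsoid. The level $4C$ will do.
- The term that crosses the level must be dropped or shrunk.

Examples in Section 4 show that neither correction can be omitted. With both, we prove the theorem under the hypotheses of [1]. As claimed there, the constant depends only on the separation and Muckenhoupt constants.

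The text [1] gives no proofs, and I know of no published proof for its stopping rule. It prepares the theorem with two propositions on angles between Gaussian subspaces and the Ibragimov–Hasminskii comparison of linear and minimax risks. Solev [2] later related the reduction of the problem to matrix-weighted inequalities for the Hilbert transform. Reshetov [3] extended the Donoho–Liu–MacGibbon theory of quadratically convex sets to unequal variances. Minimax bounds under Muckenhoupt-type conditions appear in [4, 5], and the idea of measuring the noise by the behaviour of $f$ near the signal frequencies belongs to that line of work.

The proof below needs no angles between subspaces, no weighted theorem for the Hilbert transform, and no reduction to independent observations. The lower bound changes one sign at a time, and the upper bound is an inequality valid for every realization of the noise. Correlations between coefficients therefore never have to be estimated. Beyond textbook facts, we quote only the unweighted discrete inequality of M. Riesz.

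## 2. Parametric set $\mathscr L_*$ and conjugate system

Let $\Lambda\subset\mathbb R$ be nonempty, with distinct points at distance at least $\kappa>0$. Fix $\beta>0$ and $C>0$, and write $w(u)=(1+|u|)^{2\beta}$. The set $\mathscr L_*$ consists of the functions (real ones in the real model)

$$s(t)=\sum_{u\in\Lambda}a(u)e^{iut},\qquad \|a\|_w^2:=\sum_{u\in\Lambda}w(u)|a(u)|^2\le C .$$

Put

$$k(x)=\frac{\sin Tx}{Tx},\qquad m(x)=\min\Big(1,\frac1{T|x|}\Big),$$

so that $|k|\le m$. We always take $T\ge1/\kappa$. Separation then gives

$$\sup_x\sum_{v\in\Lambda}m(x-v)^q\le S_q:=2+2\sum_{n\ge1}n^{-q},\qquad q>1. \tag{1}$$

The Gram matrix of the exponentials for the measure $dt/2T$ on $[-T,T]$ is $G=(k(v-z))_{v,z\in\Lambda}$.

M. Riesz [6] proved that *the matrix with entries $1/(n-n')$ off the diagonal and $0$ on it is bounded on $\ell^q(\mathbb Z)$ for $1<q<\infty$.* We transfer this to $\Lambda$. The map $n(v)=\lfloor v/\kappa\rfloor$ is injective, and for $v\ne z$

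$$\Big|\frac{\kappa}{v-z}-\frac1{n(v)-n(z)}\Big|\le\frac2{(n(v)-n(z))^2}.$$

The right side has bounded row and column sums. Hence the matrix $(1/(v-z))_{v\ne z}$ has norm at most $B_q/\kappa$ on $\ell^q(\Lambda)$, with $B_q$ depending only on $q$. Writing the sine as a difference of exponentials, we get

$$\|G-I\|_{\ell^q\to\ell^q}\le \frac{B_q}{\kappa T}\le\frac12\qquad\text{for }T\ge 2B_q/\kappa. \tag{2}$$

Apply (2) with $q=2$ and a fixed large integer $T_1(\kappa)$ in place of $T$. Translating $s$ does not change $|a(u)|$, so the mean of $|s|^2$ over any interval of length $2T_1$ lies between $\frac12\|a\|_2^2$ and $\frac32\|a\|_2^2$. This gives the Paley–Wiener equivalence

$$\tfrac12\|a\|_2^2\le\|s\|^2_{\mathscr L}\le3T_1\|a\|_2^2 . \tag{3}$$

We may thus measure all losses in $\ell^2(\Lambda)$.

The *conjugate system* is the biorthogonal system lying in the closed span of the exponentials:

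$$\psi_u^T(t)=\sum_z c_ze^{izt},\qquad c=G^{-1}\delta_u .$$

The vector $c$ is real. The function $\varphi_u=(2T)^{-1}\overline{\psi_u^T}\,\mathbf 1_{[-T,T]}$ satisfies

$$\widetilde\varphi_u(x)=\sum_zc_zk(x-z),\qquad \widetilde\varphi_u(v)=\delta_{uv}\quad(v\in\Lambda).$$

To bound $\widetilde\varphi_u$ we commute $G$ with a Lipschitz function. Commutators are a familiar tool for proving decay of inverse matrices; compare Jaffard [7].

**Proposition 1.** *For $0<p<1$ there are $T_0(\kappa,p)$ and $A_p$ such that, for $T\ge T_0$,*

$$|\widetilde\varphi_u(x)|\le A_p\,m(x-u)^p,\qquad u\in\Lambda,\ x\in\mathbb R .$$

*Proof.* Let $q$ be the exponent conjugate to $q'=4/(1-p)$. Take $T$ so large that (2) holds for both $q$ and $2$. Fix $x\ne u$ and put $d=G^{-1}(k(x-v))_{v\in\Lambda}$. By (1) and (2),

$$\|c\|_q\le2,\qquad\|d\|_q\le2S_q^{1/q}.$$

Since $G$ is symmetric, $\widetilde\varphi_u(x)=d_u$. Set

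$$\eta(v)=\min\Big(1,\frac{|v-x|}{|u-x|}\Big),\qquad D(v,z)=(\eta(v)-\eta(z))\,k(v-z).$$

As $0\le\eta\le1$, we have $|D(v,z)|\le m(v-z)\le1$. The Lipschitz bound for $\eta$ gives $|D(v,z)|\le1/(T|x-u|)$. Consequently

$$|D(v,z)|\le m(x-u)^p\,m(v-z)^{4/q'}. \tag{4}$$

Hölder's inequality and (1) give

$$\sum_{v,z}m(v-z)^{4/q'}|d_vc_z|\le S_2^{2/q'}\|d\|_q\|c\|_q,\qquad \sum_zm(x-z)^{4/q'}|c_z|\le S_4^{1/q'}\|c\|_q . \tag{5}$$

For the first bound, write the summand as $(m^2|d_v|^q)^{1/q'}(m^2|c_z|^q)^{1/q'}(|d_vc_z|^q)^{1-2/q'}$, with $m=m(v-z)$.

Now use $Gc=\delta_u$, $(Gd)_z=k(x-z)$, $\eta(u)=1$ and $\eta(x)=0$. They give

$$\sum_{v,z}D(v,z)d_vc_z=\sum_v\eta(v)d_v(Gc)_v-\sum_z\eta(z)c_z(Gd)_z=d_u+\sum_zD(x,z)c_z .$$

All these sums converge absolutely by (5), since $|k|\le m^{4/q'}$. Solving for $d_u$ and applying (4) and (5) proves the claim. ∎

## 3. Class $\mathscr K$ and minimax risk

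Write $g(E)=\int_Eg$. The class $\mathscr K$ consists of the densities satisfying the Muckenhoupt condition

$$f(I)\cdot(1/f)(I)\le K|I|^2\qquad\text{for all bounded intervals }I .$$

From now on $f\in\mathscr K$, and $\lesssim$ denotes an inequality up to a factor depending only on $\kappa$ and $K$. Put

$$I_u=[u-1/T,\,u+1/T],\qquad \nu_u=f(I_u).$$

We need one standard property of Muckenhoupt weights.

**Proposition 2.** *There is $p=p(K)\in(0,1)$ such that, for $g=f$ and for $g=1/f$,*

$$\int m(x-u)^{2p}g(x)\,dx\lesssim g(I_u).$$

*Proof.* Let $g^*=1/g$ and $\alpha=1-1/(4K)$, and let $2^nI$ be the concentric dilate of $I$. The Cauchy–Schwarz inequality on $2I\setminus I$ gives

$$|I|^2\le g^*(2I\setminus I)\,g(2I)\le4K|I|^2\,\frac{g^*(2I\setminus I)}{g^*(2I)} .$$

Thus $g^*(I)\le\alpha\,g^*(2I)$, and so

$$g(2^nI)\le\frac{K4^n|I|^2}{g^*(2^nI)}\le\frac{K(4\alpha)^n|I|^2}{g^*(I)}\le K(4\alpha)^ng(I).$$

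On $2^nI_u\setminus2^{n-1}I_u$ we have $m(x-u)^{2p}\le4^{-p(n-1)}$. Choose $p<1$ with $4^p>4\alpha$ and sum over $n$. ∎

Fix this $p$, and let $T\ge T_0(\kappa,p)$. The empirical coefficients are

$$\widehat a_T(u)=\mathbf y[\varphi_u]=a(u)+X_u,\qquad X_u=\mathbf x[\varphi_u].$$

Propositions 1 and 2 give

$$\mathbf E|X_u|^2\lesssim\nu_u . \tag{6}$$

Although $\varphi_u$ is not smooth, $\widehat a_T(u)$ is a mean-square limit of observations. Indeed, let $\chi$ be a smooth probability density supported in $[-T,T]$. For $n\ge4$, the functions with transforms $\widetilde\varphi_u((1-2/n)x)\widetilde\chi(x/n)$ are smooth and supported in $[-T,T]$. They tend to $\varphi_u$ in $L^2$. Their transforms converge in $L^2(f)$ by Propositions 1 and 2 and dominated convergence.

There is a bound in the opposite direction for every test function $\varphi$. Plancherel's formula gives $\widetilde\varphi(u)=\frac T\pi\int\widetilde\varphi(x)k(x-u)\,dx$. By Cauchy–Schwarz, Proposition 2 for $1/f$, and the Muckenhoupt condition,

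$$\nu_u|\widetilde\varphi(u)|^2\lesssim T^2f(I_u)\,(1/f)(I_u)\int|\widetilde\varphi|^2f\lesssim\mathbf E|\mathbf x[\varphi]|^2 . \tag{7}$$

Define

$$r_T=\min\Big\{r\ge0:\ w(r)\sum_{|u|\le r}\nu_u\ge C\Big\},\qquad \Delta_T=\frac C{w(r_T)} .$$

The minimum exists because the function of $r$ in braces is nondecreasing, right-continuous and unbounded. Since $w$ is continuous,

$$\sum_{|u|<r_T}\nu_u\le\Delta_T\le\sum_{|u|\le r_T}\nu_u . \tag{8}$$

The lower bound follows by Assouad's method [8], which we carry out in full.

**Proposition 3.** $R(T,\mathscr L_*)\gtrsim\Delta_T$.

*Proof.* For $|u|\le r_T$ define $\tau_u>0$ by $\tau_u^2=\nu_u\Delta_T/\sum_{|v|\le r_T}\nu_v$. Then $\sum\tau_u^2=\Delta_T$, and $\tau_u^2\le\nu_u$ by (8). Attach a sign $\varepsilon_\rho$ to each value $\rho$ of $|u|$, and consider

$$s_\varepsilon(t)=\sum_{|u|\le r_T}\varepsilon_{|u|}\tau_ue^{iut}.$$

These signals lie in $\mathscr L_*$, because $\sum w(u)\tau_u^2\le w(r_T)\Delta_T=C$. In the real model they are real.

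Fix all signs except $\varepsilon_\rho$, and let $P_+$ and $P_-$ be the two resulting laws of the data. The two signals differ by $h=2\sum_{|u|=\rho}\tau_ue^{iut}$, which has at most two terms.

The data are generated by the variables $\operatorname{Re}\mathbf y[\varphi]$, with $\varphi$ complex in the complex model and real in the real model. For these $\varphi$, (7) gives

$$\Big|\int h\varphi\Big|^2\lesssim\mathbf E|\mathbf x[\varphi]|^2\le2\,\mathbf E(\operatorname{Re}\mathbf x[\varphi])^2 .$$

So $\operatorname{Re}\mathbf x[\varphi]\mapsto\operatorname{Re}\int h\varphi$ is a bounded linear functional. It is represented by a variable $Z$ in the closed real span of the $\operatorname{Re}\mathbf x[\varphi]$, with $\mathbf EZ^2\le M=M(\kappa,K)$. Weighting the underlying probability by $\exp(Z-\frac12\mathbf EZ^2)$ shifts the Gaussian noise by $h$. This weight has second moment at most $e^M$. By Cauchy–Schwarz, $P_+(A)^2\le e^MP_-(A)$ for every event $A$. Considering the cases $P_+(A)\le\frac12$ and $P_+(A)>\frac12$, we obtain

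$$P_-(A)+P_+(A^c)\ge\tfrac14e^{-M}.$$

Let $b(u)$ be the coefficients of any estimator, and put

$$\ell_\pm=\sum_{|u|=\rho}|b(u)\mp\tau_u|^2,\qquad t_\rho=\sum_{|u|=\rho}\tau_u^2 .$$

The parallelogram law gives $\ell_++\ell_-\ge2t_\rho$. Taking $A=\{\ell_-\ge t_\rho\}$, we find

$$\mathbf E_-\ell_-+\mathbf E_+\ell_+\ge\tfrac14e^{-M}t_\rho .$$

Average over the signs and sum over $\rho$. The average $\ell^2$ risk over the signals $s_\varepsilon$ is then at least $\frac18e^{-M}\Delta_T$, and (3) completes the proof. ∎

## 4. Suboptimal estimator

For $\gamma\ge1$ let

$$\widehat R=\min\Big\{r\ge0:\ \sum_{|u|\le r}w(u)|\widehat a_T(u)|^2\ge\gamma^2C\Big\},$$

with $\min\emptyset=\infty$. For a statistic $\theta\in[0,1]$ define

$$\widehat s_T(t)=\sum_u b(u)e^{iut},\qquad b(u)=\begin{cases}\widehat a_T(u),&|u|<\widehat R,\\ \theta\,\widehat a_T(u),&|u|=\widehat R,\\ 0,&|u|>\widehat R.\end{cases} \tag{9}$$

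The rule printed in [1] has $\gamma=1$ and $\theta=1$. We begin with two examples, valid in both models, which show that each of these choices fails. They are not used in the proof of the theorem. In both, $\Lambda\subset\mathbb Z$ and $T\in\pi\mathbb N$, so that $G=I$ and $\psi_u^T(t)=e^{iut}$.

**Example 1 ($\gamma=1$ fails for every $\theta$).** Take $f=1$, $\Lambda=\mathbb Z\setminus\{0\}$, $C=2w(1)$ and any $\beta>1/2$. Put $\sigma^2=\mathbf E|X_u|^2=\pi/T\le1$. The signal whose only nonzero coefficients are

$$a(\pm1)=1-\sigma,\qquad a(\pm2)=\sqrt{\sigma w(1)/w(2)}$$

belongs to $\mathscr L_*$. The Gaussian variable $\operatorname{Re}(X_1+X_{-1})$ has variance at least $\sigma^2$, and any other biorthogonal system could only increase this variance. So it exceeds $2\sigma$ with probability bounded away from zero. On that event $|\widehat a_T(1)|^2+|\widehat a_T(-1)|^2>2$. Then $\widehat R=1$, and the coefficients $a(\pm2)$ are lost. The risk is therefore at least a constant times $T^{-1/2}$.

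On the other hand, truncation at $|u|<n$, followed by projection onto the ellipsoid, has risk $O(n/T+n^{-2\beta})$. Hence $R(T,\mathscr L_*)=O(T^{-2\beta/(2\beta+1)})=o(T^{-1/2})$.

**Example 2 ($\theta=1$ fails for every $\gamma$).** Take the Muckenhoupt weight $f(x)=|x|^{1/2}$ and the signal $s=0$. The variance

$$\sigma^2(u,T)=\int k(x-u)^2|x|^{1/2}dx$$

tends to $0$ as $T\to\infty$ for fixed $u$, and to $\infty$ as $|u|\to\infty$ for fixed $T$. We construct $\Lambda=\{\pm u_j\}$ inductively from $u_1=1$. Given $u_1,\dots,u_j$, choose $T_j\ge j$ in $\pi\mathbb N$ and then an integer $u_{j+1}>u_j$ so that

$$\sum_{|u|\le u_j}w(u)\sigma^2(u,T_j)\le\tfrac12\gamma^2C,\qquad \sigma^2(u_{j+1},T_j)\ge j .$$

At $T=T_j$, Markov's inequality gives $\widehat R\ge u_{j+1}$ with probability at least $1/2$. In that case $b(u_{j+1})=X_{u_{j+1}}$. Since $|X_{u_{j+1}}|\to\infty$ in probability, the risk tends to infinity. The minimax risk stays bounded, as the zero estimator shows.

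We therefore require

$$\gamma>1,\qquad \|b\|_w^2\le\gamma^2C. \tag{10}$$

The second condition always holds for $\theta=0$. One may also shrink the last term just enough to satisfy it. Neither choice uses $f$ or $K$.

The upper bound now comes from a deterministic inequality. Its high-frequency half is the usual stability estimate under a prescribed bound; compare Miller [9].

**Proposition 4.** *Assume (10) and $\|a\|_w^2\le C$. For arbitrary values of the errors $X_u$ and every $r\ge0$,*

$$\|b-a\|_2^2\le\Big(1+\frac1{(\gamma-1)^2}\Big)\sum_{|u|<r}|X_u|^2+(\gamma+1)^2\frac C{w(r)} .$$

*Proof.* We have $\|b-a\|_w\le(\gamma+1)\sqrt C$. So the frequencies $|u|\ge r$ contribute at most $(\gamma+1)^2C/w(r)$.

Each difference $b(u)-a(u)$ is a convex combination of $X_u$ and $-a(u)$, and equals $X_u$ when $|u|<\widehat R$. So the frequencies $|u|<r$ contribute at most

$$\sum_{|u|<r}|X_u|^2+\sum_{\widehat R\le|u|<r}|a(u)|^2 .$$

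The last sum is empty unless $\widehat R<r$, in which case it is at most $C/w(\widehat R)$. In that case the weighted norm of $a+X$ on $\{|u|\le\widehat R\}$ is at least $\gamma\sqrt C$, while that of $a$ is at most $\sqrt C$. The triangle inequality gives

$$(\gamma-1)^2C\le\sum_{|u|\le\widehat R}w(u)|X_u|^2\le w(\widehat R)\sum_{|u|<r}|X_u|^2 ,$$

which is the required bound for $C/w(\widehat R)$. ∎

**Theorem.** *Consider the real or the complex model. Let $\Lambda$ have separation $\kappa>0$, let $f$ satisfy the Muckenhoupt condition with constant $K$, and let $\beta,C>0$. Let $\widehat s_T$ be the estimator (9) with $\gamma=2$, where $\theta=0$ or $\theta$ is any other statistic satisfying (10). There are constants $T_0(\kappa,K)$ and $C(\kappa,K)$ such that, for all $T\ge T_0(\kappa,K)$,*

$$R(\widehat s_T,\mathscr L_*)\le C(\kappa,K)\,R(T,\mathscr L_*).$$

*Both risks are comparable to $\Delta_T$, with constants depending only on $\kappa$ and $K$. The same holds for any $\gamma>1$, with constants depending also on $\gamma$.*

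*Proof.* Take expectations in Proposition 4 with $r=r_T$. Using (3), (6), (8) and Proposition 3, we get

$$R(\widehat s_T,\mathscr L_*)\lesssim\sum_{|u|<r_T}\nu_u+\Delta_T\le2\Delta_T\lesssim R(T,\mathscr L_*).$$

To obtain an estimator with values in $\mathscr L_*$, project $b$ in $\ell^2$ onto the closed convex set of coefficient vectors of $\mathscr L_*$. This does not increase $\|b-a\|_2$. Hence $R(T,\mathscr L_*)\lesssim R(\widehat s_T,\mathscr L_*)$, and all three quantities are comparable. ∎

## References

1. V. Solev, *Estimation of function from noisy data*, SAPS VII, Le Mans, March 2009.
2. V. N. Solev, Mackenhoupt condition and an estimating problem, *Zap. Nauchn. Sem. POMI* 431 (2014), 186–197; *J. Math. Sci.* 214 (2016), 546–553.
3. S. V. Reshetov, Minimax risk for quadratically convex sets, *Zap. Nauchn. Sem. POMI* 368 (2009), 181–189.
4. V. N. Solev, A local version of the Muckenhoupt condition and the accuracy of estimation of the unknown pseudo periodic function in stationary noise, *Zap. Nauchn. Sem. POMI* 466 (2017), 289–299.
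5. V. N. Solev, Conjugate system and accuracy in the estimation problem, *Zap. Nauchn. Sem. POMI* 544 (2025), 314–328.
6. M. Riesz, Sur les fonctions conjuguées, *Math. Z.* 27 (1928), 218–244.
7. S. Jaffard, Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7 (1990), 461–476.
8. P. Assouad, Deux remarques sur l'estimation, *C. R. Acad. Sci. Paris Sér. I* 296 (1983), 1021–1024.
9. K. Miller, Least squares methods for ill-posed problems with a prescribed bound, *SIAM J. Math. Anal.* 1 (1970), 52–74.
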